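\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{fa}[theo]{Fact}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{ex}[theo]{Example}

\newcommand{\For}{\mathsf{For}}
\newcommand{\Ex}{\mathsf{Ex}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\TR}{\mathcal{TR}}
\newcommand{\LV}{\mathbb{LV}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\st}{\mathsf{t}}
\newcommand{\no}{{\sim}}

\title{A short proof of a corrected tableau metatheorem\\ for propositional logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Tableau Metatheorem of Jarmu\.zek and Gor\'e asserts that semantic consequence, branch consequence and the existence of a closed tableau coincide when rules and models are sound for each other. We show that it is false under the printed definitions, and we give a short proof after two amendments. First, a rule application must remain possible on every set between some finite part of its input and the whole input. Second, a tableau that serves as a proof must be finite and must follow, at each step, all outputs of a rule application. Counterexamples show that neither amendment can simply be omitted. The proof uses one tableau, in which the first available application on a fixed list is always made. It covers infinite sets of premises, and it does not need the original assumptions of closure under similarity and under expansion.
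\end{abstract}

\textbf{Keywords:} branch consequence, compactness, metatheory, propositional logic, tableau methods.

\section*{Introduction and overview}

We examine the main result of the tableau metatheory of Jarmu\.zek and Gor\'e \cite[Theorem 5.9]{JG}.\footnote{That metatheory continues work on modal logics \cite{J13}, on propositional and term logics \cite{J20}, and on syllogistic \cite{JG21}. Our counterexamples concern only the definitions in \cite{JG}.} Let a set of tableau rules $\TR$ and a class of models $\M$ be sound with respect to each other. The theorem asserts that three statements about a set of formulae $X$ and a formula $A$ are then equivalent:
\begin{itemize}
\item[(S)] $A$ is a semantic consequence of $X$;
\item[(B)] $A$ is a branch consequence of $X$;
\item[(T)] there is a closed tableau for $A$ from some finite subset of $X$.
\end{itemize}

Our aim is a simpler proof. The printed statement, however, cannot be proved: five of the six implications between (S), (B) and (T) fail. There are two causes.

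First, complete branches need not exist, although their existence is taken to be obvious in \cite[proofs of Lemma 5.7 and Theorem 5.9]{JG}. A rule may make an addition to the union of a branch that it could not make at any stage of that branch. We exclude this by strengthening closure under cores to a condition called \emph{locality}, which the usual schematic rules satisfy.

Second, the definition of a redundant branch allows two branches to excuse each other's missing alternatives. An invalid classical inference can then have a closed tableau. We therefore ask in (T) for a \emph{full} tableau, that is, a finite one in which rules are applied with all their outputs.

With these amendments, one construction suffices. We list all possible additions and always make the first one that is available. No addition can be made twice on a branch, so the resulting tableau is complete. Started from finitely many premises, it supplies the tableau proof. Started from all of $X$, it supplies compactness. This replaces the chain of closures in \cite[Lemma 5.2]{JG}, the existence argument in \cite[Lemma 5.7]{JG}, and the comparison of branches up to similarity in \cite[Lemma 5.8]{JG}. No indices are renamed, and the only outside result used is K\"onig's lemma.

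The method has classical origins. Systematic tableaux combined with K\"onig's lemma are found in Smullyan \cite{S} and, for modal logics, in Fitting \cite{F}. Blanchette, Popescu and Traytel \cite{BPT} construct fair derivation trees for abstract rule systems, and their persistence condition has a role like that of locality here. Preserving finite satisfiability is the familiar step in direct proofs of compactness. It is an instance of reasoning with consistency properties, for which see \cite{S,F} and the general treatment in \cite{FS}. What we add is the counterexamples, the amendments, and a form of the systematic construction that needs no queue or other record of pending applications.

In Section \ref{sec:notions} we recall the semantic notions, and in Section \ref{sec:rules} the tableau notions, together with the two amendments. Section \ref{sec:facts} contains the whole proof of the corrected theorem. Section \ref{sec:limits} gives the counterexamples. It also proves the sixth implication, from (S) to (B), without the amendments, provided that infinitely many indices are not reserved as constants.

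\section{Models and tableau expressions}\label{sec:notions}

We fix a countable set $\For$ of propositional formulae and a class $\M$ of models. A model has domains, relations, and a relation of satisfaction between elements of its domains and formulae. One domain, $W_k$, is distinguished. We write $X\models_{\M}A$ if, in every model from $\M$, every point of $W_k$ that satisfies all of $X$ satisfies $A$.

\begin{defi}[Expressions]
Let $\I=\mathbb{N}$ be the set of \emph{indices}. A \emph{label} is a function symbol applied to indices. The countable set $\Ex$ of \emph{expressions} consists of the members of the complementary pairs
\[
\langle A,t\rangle,\ \langle\no A,t\rangle;\qquad
r(i_1,\dots,i_l),\ \no r(i_1,\dots,i_l);\qquad
i\equiv j,\ \no\, i\equiv j,
\]
where $A\in\For$, $t$ is a label and $r$ is a predicate symbol. A set $Z\subseteq\Ex$ is \emph{b-consistent} if it includes no complementary pair. The set of indices occurring in $Z$ is written $\circ(Z)$.
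\end{defi}

In each model, function symbols are associated with domains and predicate symbols with relations. An \emph{assignment} is any map from $\I$ to the union of the domains. Under an assignment, a label names the tuple of the values of its indices. The expression $\langle A,t\rangle$ holds if this point lies in the domain associated with $t$ and satisfies $A$. The expression $\langle\no A,t\rangle$ holds if it lies there and does not satisfy $A$. The other expressions are read in the evident way, with $\equiv$ as identity.

\begin{defi}[Satisfiable sets]
A model is \emph{suitable} for $Z\subseteq\Ex$ if all members of $Z$ hold in it under one assignment. We call $Z$ \emph{satisfiable} if some model from $\M$ is suitable for it, and \emph{finitely satisfiable} if all its finite subsets are satisfiable.
\end{defi}

As in the proof of \cite[Theorem 5.9]{JG}, the starting label is $\st=w(x)$, where $x\in\I$ and $w$ is associated with $W_k$. We put
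\[
[X,A]=\{\langle B,\st\rangle : B\in X\}\cup\{\langle\no A,\st\rangle\}.
\]
The following is immediate from the definitions, and we use it without comment.

\begin{fa}
Subsets of satisfiable sets are satisfiable. Finitely satisfiable sets are b-consistent. The set $[X,A]$ is satisfiable iff $X\not\models_{\M}A$.
\end{fa}

\section{Local rules, branches and full tableaux}\label{sec:rules}

Definitions \ref{local} and \ref{full} are the two amendments. The other definitions in this section restate those of \cite{JG}, with some added terminology.

\begin{defi}[Rule]
A \emph{rule} is a set of tuples, called \emph{instances}, of the form
\[
\langle Z,\ Z\cup D_1,\ \dots,\ Z\cup D_n\rangle\qquad(n\geq1),
\]
where $Z\subseteq\Ex$ is b-consistent and $D_1,\dots,D_n$ are distinct non-empty subsets of $\Ex\setminus Z$. We call $Z$ the \emph{input}, the sets $Z\cup D_j$ the \emph{outputs}, and $\delta=(D_1,\dots,D_n)$ the \emph{increment}. We say that $\delta$ is \emph{available at} $Z$ in the rule.
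\end{defi}

A \emph{tableau rule} in the sense of \cite[Definition 4.2]{JG} is a rule with four closure properties. Two of them, (CS) and (CE), are not needed until Section \ref{sec:limits}. The other two say that, whenever $\delta$ is available at $Z$:
\begin{itemize}
\item[(CF)] if $Z$ is finite, so are the components of $\delta$;
\item[(CC)] $\delta$ is available at some finite $C\subseteq Z$.
\end{itemize}
We extend (CC) to the intermediate sets.

\begin{defi}[Local rule]\label{local}
A rule is \emph{local} if it satisfies (CF) and, whenever $\delta$ is available at $Z$:
\begin{itemize}
\item[(CL)] for some finite $C\subseteq Z$, $\delta$ is available at every $Z'$ with $C\subseteq Z'\subseteq Z$.
\end{itemize}
\end{defi}

By (CF) applied to $C$, every increment of a local rule consists of finite sets.

Any scheme with finitely many premises and conclusions defines a local rule: take for $C$ the premises and those conclusions that are already in $Z$. This remains so if we add side conditions that pass from a set to its subsets. The two clauses of the rule $(\R_\Diamond)$ in \cite[Example 4.3]{JG}, that an index be new and that no witness be present yet, are of this kind.

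From now on $\TR$ is a set of rules. Unless a rule is specified, instances and availability refer to the rules in $\TR$.

\begin{defi}[Branches and branch consequence]
A \emph{branch} is a finite or infinite sequence $\phi(1),\phi(2),\dots$ of subsets of $\Ex$ in which each $\phi(i+1)$ is an output of an instance with input $\phi(i)$. It is \emph{closed} if some member is not b-consistent, and \emph{open} otherwise. It is \emph{complete} if the union $\bigcup\phi$ of its members is not an input.

We write $X\vartriangleright_{\TR}A$ if, for some finite $Y\subseteq X$, every complete branch starting from $[Y,A]$ is closed.
\end{defi}

Inputs are b-consistent, so a closed branch is finite and complete, and its last member is not b-consistent. Branches \emph{agree up to} $i$ if their first $i$ members are the same.

\begin{defi}[Tableau]
Let $\Phi$ be a non-empty set of branches starting from $[X,A]$. The triple $\langle X,A,\Phi\rangle$ is a \emph{tableau} if it has the following properties.
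\begin{itemize}
\item \emph{Maximality:} no member of $\Phi$ is a proper initial segment of another.
\item \emph{Cohesion:} if finitely many members of $\Phi$ agree up to $i$ and are longer than $i$, their $(i+1)$-th members are outputs of a single instance, whose input is their $i$-th member.
\end{itemize}
\end{defi}

\begin{defi}[Complete and closed tableaux]
A branch $\psi$ is a \emph{redundant variant} of a branch $\phi$ if they agree up to some $i$ and there are two instances with input $\phi(i)$ whose sets of outputs $O$, $O'$ satisfy
\[
\phi(i+1)\in O\subset O',\qquad \psi(i+1)\in O'\setminus O.
\]
A tableau $\langle X,A,\Phi\rangle$ is \emph{complete} if its branches are complete and, for every tableau $\langle X,A,\Psi\rangle$ with $\Phi\subset\Psi$, each member of $\Psi\setminus\Phi$ is a redundant variant of a member of $\Phi$. It is \emph{closed} if it is complete and all its branches are closed.
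\end{defi}

Cohesion does not demand that every output of an instance be followed. The second amendment restores this feature of ordinary tableau proofs.

\begin{defi}[Full tableau]\label{full}
A tableau $\langle X,A,\Phi\rangle$ is \emph{full} if $\Phi$ is finite and the following holds whenever $\phi\in\Phi$ is longer than $i$: there is an instance with input $\phi(i)$ each of whose outputs equals $\psi(i+1)$ for some $\psi\in\Phi$ that agrees with $\phi$ up to $i$.
\end{defi}

Finally, we recall the two hypotheses of the metatheorem \cite[Definitions 5.5 and 5.6]{JG}.

\begin{defi}[Mutual soundness]\label{sound}\leavevmode
\begin{itemize}
\item[(1)] $\TR$ is \emph{sound with respect to} $\M$ if every model from $\M$ that is suitable for the input of an instance is suitable for one of its outputs.
\item[(2)] $\M$ is \emph{sound with respect to} $\TR$ if, for every open and complete branch $\phi$, the structure generated by $\phi$ extends to a model from $\M$ in which the expressions $\langle B,t\rangle$ and $\langle\no B,t\rangle$ of $\bigcup\phi$ hold, for the labels $t$ naming points of $W_k$.
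\end{itemize}
\end{defi}

The generated structure takes its points from the labels in $\bigcup\phi$, and its relations and valuation from the unnegated atomic expressions in $\bigcup\phi$. We use (2) only through the following immediate consequence, as is also done in \cite{JG}:
\begin{itemize}
\item[$(2')$] if $\phi$ is an open and complete branch and $[X,A]\subseteq\bigcup\phi$, then $X\not\models_{\M}A$.
\end{itemize}

\section{Proof of the corrected metatheorem}\label{sec:facts}

In this section all rules in $\TR$ are local.

\subsection{From local rules to a complete tableau}

Fix a list $\delta_1,\delta_2,\dots$ of all finite tuples of finite subsets of $\Ex$.

\begin{defi}[Canonical branch]
If $Z$ is an input, let $(D_1,\dots,D_n)$ be the first increment on the list that is available at $Z$. The sets $Z\cup D_j$ are the \emph{successors} of $Z$. A branch is \emph{canonical} if each of its steps leads to a successor, and it is either infinite or ends in a set that is not an input. The set of canonical branches starting from $[X,A]$ is written $\Phi_{X,A}$.
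\end{defi}

A finite branch whose steps lead to successors extends to a canonical branch: keep taking the first successor for as long as there is one.

\begin{lem}[On the canonical tableau]\label{canonical}
For all $X$ and $A$, the triple $\langle X,A,\Phi_{X,A}\rangle$ is a complete tableau.
\end{lem}

\begin{proof}
The set $\Phi_{X,A}$ is non-empty. Maximality holds because canonical branches cannot be extended. Cohesion holds because the successors of a set are the outputs of one instance.

A finite canonical branch is complete by definition. Let $\phi$ be an infinite one, and suppose that $\delta_m$ is available at $\bigcup\phi$. The finite set given by (CL) is included in $\phi(i)$ for all large $i$, so $\delta_m$ is available at all these $\phi(i)$. Hence all but finitely many steps of $\phi$ use one of $\delta_1,\dots,\delta_m$. But no increment is used twice on a branch, since after its use one of its components is no longer disjoint from the current set. This contradiction shows that $\phi$ is complete.

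Now let $\langle X,A,\Psi\rangle$ be a tableau with $\Phi_{X,A}\subset\Psi$, and let $\psi\in\Psi\setminus\Phi_{X,A}$. By maximality, $\psi$ is not an initial segment of a canonical branch. So there is a least $i$ for which $\psi(i+1)$ lies outside the set $O$ of successors of $\psi(i)$. For each $Z\in O$, choose a canonical branch beginning with $\psi(1),\dots,\psi(i),Z$. Cohesion, applied to these branches and $\psi$, gives an instance with input $\psi(i)$ whose outputs include $\psi(i+1)$ and all members of $O$. Thus $\psi$ is a redundant variant of each chosen branch.
\end{proof}

\subsection{From finite sets of premises to arbitrary ones}

\begin{lem}[On finite satisfiability]\label{finsat}
Let $\TR$ be sound with respect to $\M$. If the input of an instance is finitely satisfiable, then so is one of its outputs.
\end{lem}

\begin{proof}
Let the instance have input $Z$ and increment $(D_1,\dots,D_n)$. If no output is finitely satisfiable, choose for each $j$ a finite $F_j\subseteq Z$ such that $F_j\cup D_j$ is unsatisfiable. With $C$ as in (CL), put $F=C\cup F_1\cup\dots\cup F_n$. Then $\langle F,F\cup D_1,\dots,F\cup D_n\rangle$ is an instance with a satisfiable input and no satisfiable output. This contradicts soundness.
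\end{proof}

\subsection{The three relations coincide}

\begin{theo}[Corrected Tableau Metatheorem]\label{main}
Let $\TR$ be a set of local rules, and let $\TR$ and $\M$ satisfy (1) and (2) of Definition \ref{sound}. For every $X\subseteq\For$ and $A\in\For$, these are equivalent:
\begin{itemize}
\item[\rm(S)] $X\models_{\M}A$;
\item[\rm(B)] $X\vartriangleright_{\TR}A$;
\item[\rm(T$^+$)] some finite $Y\subseteq X$ has a full closed tableau $\langle Y,A,\Phi\rangle$.
\end{itemize}
\end{theo}

\begin{proof}
(a) (S) $\Rightarrow$ (B). Suppose that (B) fails. For every finite $Y\subseteq X$, an open and complete branch starts from $[Y,A]$, so $Y\not\models_{\M}A$ by $(2')$. Hence $[X,A]$ is finitely satisfiable. By Lemma \ref{finsat}, we can form a canonical branch from $[X,A]$ by always taking a finitely satisfiable successor. This branch is open, and it is complete by Lemma \ref{canonical}. By $(2')$, $X\not\models_{\M}A$.

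(b) (B) $\Rightarrow$ (T$^+$). Take a finite $Y\subseteq X$ such that all complete branches starting from $[Y,A]$ are closed. By Lemma \ref{canonical}, $\langle Y,A,\Phi_{Y,A}\rangle$ is a closed tableau. Its branches are all the maximal paths of a finitely branching tree, and each is finite, being closed. By K\"onig's lemma, $\Phi_{Y,A}$ is finite. Every successor is followed at each step, so the tableau is full.

(c) (T$^+$) $\Rightarrow$ (S). Let $\langle Y,A,\Phi\rangle$ be full and closed, and suppose that $[Y,A]$ is satisfiable. Since $\Phi$ is a finite set of finite branches, we can choose $\phi\in\Phi$ and $i$ with $\phi(i)$ satisfiable and $i$ as large as possible. The last member of $\phi$ is not b-consistent, so $\phi$ is longer than $i$. By fullness and (1), $\psi(i+1)$ is satisfiable for some $\psi\in\Phi$, contrary to the choice of $i$. Hence $Y\models_{\M}A$, and so $X\models_{\M}A$.
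\end{proof}

\section{Limits of the original formulation}\label{sec:limits}

The statement in \cite{JG} differs from Theorem \ref{main} in two ways. It has (T), which is (T$^+$) without the word ``full''. It also assumes (CF), (CC), (CS) and (CE) in place of locality. We now recall the last two conditions.

A set $\LV\subseteq\I$ of indices is reserved for constants. A set $Z$ is \emph{similar} to $Z'$ if some bijection $\circ(Z)\to\circ(Z')$ that fixes the members of $\LV\cap\circ(Z)$ transforms $Z$ into $Z'$. A set $Z$ is \emph{co-infinite} if $\I\setminus\circ(Z)$ is infinite. Consider any instance of a rule $\R$, with input $Z$ and increment $(D_1,\dots,D_n)$, and any minimal set $C$ as in (CC).
\begin{itemize}
\item[(CS)] If $Z'$ is similar to $Z$, then $\R$ has an instance with input $Z'$ and $n$ outputs, the $j$-th of which is similar to $Z\cup D_j$.
\item[(CE)] Let $Z'\supsetneq Z$ be b-consistent and co-infinite, and let no $Z\cup D_j$ be similar to a subset of $Z'$. Then $\R$ has an instance with input $Z'$ and increment $(D'_1,\dots,D'_n)$ such that each $C\cup D_j$ is similar to $C\cup D'_j$.
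\end{itemize}

\subsection{Two counterexamples}

In both examples $\LV=\emptyset$. The class $\M$ consists of all structures with the single domain $W_k$ and no relations, and formulae are evaluated classically at each point. As in the examples of \cite{JG}, we keep only the expressions we need, namely $\langle A,t\rangle$ and $\langle\no A,t\rangle$ with $t=w(i)$.\footnote{This is only for brevity. To keep all of $\Ex$, take all structures in which $W_k$ includes the other domains, and let $t$ range over all labels. In Example \ref{second}, add the scheme $\no\top A\,/\,\top A$ for the labels not of the form $w(i)$.}

\begin{ex}[A closed tableau for an invalid inference]\label{first}
Take the connectives $\neg$, $\vee$ and the following schemes, in which the premise and the conclusions carry the same arbitrary label:
\[
\frac{\neg A}{\no A}\qquad
\frac{\no\neg A}{A}\qquad
\frac{\neg\neg A}{A}\qquad
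\frac{A\vee B}{A\mid B}\qquad
\frac{\no(A\vee B)}{\no A}\qquad
\frac{\no(A\vee B)}{\no B}.
\]
A scheme applies to every b-consistent set that contains its premise and none of its conclusions. For $A\vee A$ the single output is listed once.

These rules are local, so they satisfy (CF) and (CC). They are invariant under renaming of indices, which gives (CS). A set $Z'$ as in (CE) contains the premise and none of the conclusions, so the same increment is available at $Z'$. Thus (CE) holds too.

Hypothesis (1) is clear. For (2), let $U$ be the union of an open and complete branch. Whenever $U$ contains the premise of a scheme, it contains one of the conclusions. In the generated structure a variable $p$ is true at $t$ iff $\langle p,t\rangle\in U$. By induction on formulae, all members of $U$ hold in that structure.

Now let $Y=\{p\vee q,\ \neg\neg p,\ \neg\neg q,\ r\vee s\}$, with four distinct variables, and let $Z=[Y,r]$. Write $Z_p$ for $Z\cup\{\langle p,\st\rangle\}$, $Z_{pr}$ for $Z_p\cup\{\langle r,\st\rangle\}$, and so on. The closed branches
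\[
\phi_p=(Z,Z_p,Z_{pr}),\qquad \phi_q=(Z,Z_q,Z_{qr})
\]
form a tableau, since $\langle Z,Z_p,Z_q\rangle$ is an instance.

Let $\psi$ be a further branch in a larger tableau. By maximality, $\psi$ has a second member. No instance has more than two outputs, so cohesion gives $\psi(2)\in\{Z_p,Z_q\}$. If $\psi(2)=Z_p$, then $\psi$ is a redundant variant of $\phi_q$. This is witnessed by the double negation instance $\langle Z,Z_q\rangle$ and the disjunction instance $\langle Z,Z_p,Z_q\rangle$. The case $\psi(2)=Z_q$ is symmetric.

So $\langle Y,r,\{\phi_p,\phi_q\}\rangle$ is a closed tableau. Yet $Y\not\models_{\M}r$, and by Theorem \ref{main} $Y\vartriangleright_{\TR}r$ fails as well. Hence (T) implies neither (S) nor (B), even for local tableau rules. \qed
\end{ex}

\begin{ex}[A set with no complete branch]\label{second}
Add to Example \ref{first} a unary connective $\top$, with $\top A$ true at every point. Add also the rule $\R_\top$ consisting of all pairs
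\[
\big\langle Z,\ Z\cup\{\langle\top A,w(i)\rangle\}\big\rangle
\]
in which $Z$ is b-consistent, the added expression is not in $Z$, and
\[
i\notin\circ(Z)\ \text{ if $\circ(Z)$ is finite},\qquad
i\in\circ(Z)\ \text{ if $\circ(Z)$ is infinite}.
\]

Conditions (CF) and (CS) are clear. Condition (CC) holds with $C=\emptyset$, which is therefore the only minimal choice. For (CE), we must be able to add some $\langle\top A,w(j)\rangle$ to the given set $Z'\supsetneq Z$. This is impossible only if $\circ(Z')$ is infinite and $Z'$ contains $\langle\top A,w(j)\rangle$ for all $j\in\circ(Z')$. But in that case the original output is similar to a subset of $Z'$, so (CE) demands nothing. Indeed, if $i\in\circ(Z)$, the output is included in $Z'$. Otherwise $\circ(Z)$ is finite, and we rename $i$ to a member of $\circ(Z')\setminus\circ(Z)$.

Hypothesis (1) holds because the added expression holds under every assignment. For (2), let $U$ be b-consistent and not an input. Then $\circ(U)$ is infinite, and $U$ contains $\langle\top A,w(i)\rangle$ for all $A$ and all $i\in\circ(U)$. So $U$ contains no expression $\langle\no\top A,w(i)\rangle$, and the induction of Example \ref{first} still applies.

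Let $B$ be $p$ or $\top p$, and consider any branch starting from $[\emptyset,B]$. Only $\R_\top$ can be applied on it, and each step uses a new index. Hence its union is b-consistent and does not contain $\langle\top p,\st\rangle$. If the branch is finite, $\R_\top$ applies to the union with a new index. If it is infinite, $\R_\top$ can add $\langle\top p,\st\rangle$ to the union. So no complete branch starts from $[\emptyset,B]$, and there is no closed tableau for $B$ from $\emptyset$.

For $B=p$ we have $\emptyset\vartriangleright_{\TR}p$ vacuously, although $\emptyset\not\models_{\M}p$. Hence (B) implies neither (S) nor (T). For $B=\top p$ we see that (S) does not imply (T). The same failures occur with (T$^+$) in place of (T). \qed
\end{ex}

\subsection{The implication that survives}

\begin{fa}
Let $\I\setminus\LV$ be infinite. Let the rules in $\TR$ satisfy (CC), (CS) and (CE), and let (1) and (2) hold. Then (S) implies (B).
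\end{fa}

\begin{proof}
Call a set of expressions \emph{flat} if each of its finite subsets holds, in some model from $\M$, under a constant assignment. Suppose that (B) fails. By $(2')$ the set $[X,A]$ is finitely satisfiable, and so it is flat, as it has only one index. By Zorn's lemma it has a maximal flat superset $\Sigma$. If $\Sigma$ is not an input, it forms an open and complete one-member branch, and $(2')$ refutes (S).

Suppose, then, that $(D_1,\dots,D_n)$ is available at $\Sigma$. By (CC) it is available at a finite $C\subseteq\Sigma$. Pick $e_j\in D_j$ for each $j$. Since $\Sigma$ is maximal, there is a finite $F$ with $C\subseteq F\subseteq\Sigma$ such that no $F\cup\{e_j\}$ holds in a model from $\M$ under a constant assignment.

Say that two expressions have the same \emph{shape} if they differ only in their indices. Such expressions are equivalent under a constant assignment. Let $G$ consist of all identities $i\equiv i'$ and all expressions with the shape of a member of $F$. Then $G$ is satisfiable, and only under constant assignments. Therefore:
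\begin{itemize}
\item[$(*)$] no satisfiable superset of $G$, including $G$ itself, contains an expression with the shape of some $e_j$.
\end{itemize}

Choose $J\supseteq\LV\cup\circ(C)$ with both $J\setminus\LV$ and $\I\setminus J$ infinite. Let $G'$ consist of the members of $G$ whose indices lie in $J$. Then $G'\supsetneq C$ is b-consistent and co-infinite, and $G$ is similar to $G'$. Similarity preserves shapes, so by $(*)$ no $C\cup D_j$ is similar to a subset of $G'$. By (CE), there is an instance with input $G'$ whose $j$-th output contains an expression with the shape of $e_j$, for every $j$. By (CS), there is such an instance with input $G$. By $(*)$ none of its outputs is satisfiable, contrary to (1).
\end{proof}

\subsection{Remarks on applications}

Dispensing with (CS) and (CE) matters in practice, because familiar local rules violate them. The usual rule for conjunction adds both $p$ and $q$ to $\{p\wedge q\}$, but only $q$ to $\{p\wedge q,p\}$, contrary to (CE). The rule $(\R_\Diamond)$ violates (CS), since an input with infinitely many indices is similar to a set that leaves no index new.

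Hypothesis (2) has been taken over unchanged, and it needs care when rules introduce new indices. A branch that uses up all indices may count as complete although some $\Diamond$-formula has no witness. The canonical construction can be made to avoid such branches. Suppose that $\LV$ is finite and that indices outside $\LV$ are introduced only by $(\R_\Diamond)$, with both its clauses. List the premises of this rule in place of its increments, and always introduce the least new even index outside $\LV$. A premise that can be used at $\bigcup\phi$ can be used at all late stages of $\phi$, and none is used twice. So the proof of Lemma \ref{canonical} is unaffected, and every branch in $\Phi_{X,A}$ now has a co-infinite union. For such systems of local rules, Theorem \ref{main} therefore also holds if only branches with co-infinite union are counted as complete, in (2) as well as in (B) and (T$^+$).

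\end{document}
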